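# Constant-factor approximation of cascade detection time in undirected networks in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors placed in a network should notice a harmful cascade soon after it starts. Zhou et al. formalized this goal as the detection time minimization (DTM) problem under a dynamic susceptible-infected model. Their greedy algorithm has ratio $1-1/e$ for the *remaining* time, but its ratio for the *detection* time is unbounded. For undirected networks, that is, symmetric infection probabilities, we give a randomized algorithm that places exactly $k$ sensors and approximates the optimal expected detection time within an absolute constant. It runs in time $O((m+n)\log^7(nT/\pi_{\min}))$ for every $k$. Here $n$ and $m$ count nodes and edges, $T$ is the horizon, and $\pi_{\min}$ is the least positive prior probability of an initiator. The constant is very large. With $O(k\log(1/\varepsilon))$ sensors it drops to $1+\varepsilon$, in near-linear expected time for fixed $\varepsilon$. On directed networks, any constant ratio with $k$ sensors is NP-hard to achieve.

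## 1. Introduction

Diseases, computer viruses and rumors all spread along the links of a network, and their damage grows while they go unnoticed. Usually only a few nodes can be monitored. These must be chosen before the origin or the route of the next cascade is known.

Zhou, Lu, Zhang, Li, Hu and Guo [1] describe this situation by the dynamic susceptible-infected (DSI) model. They ask for $k$ sensors that minimize the expected detection time $D(S)$, capped at a horizon $T$. Their main guarantee is that $R(S)=T-D(S)$ is monotone and submodular, so greedy selection, and its faster implementation UBG, achieves ratio $1-1/e$ for $R$.

This allows a detection time of about $T/e$ even when the optimum is tiny. Moreover, the two accelerations that [1] proposes for large networks have no proved ratio. In this paper we approximate $D$ itself on undirected networks, with no extra sensors, using only polylogarithmically many shortest-path computations.

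### 1.1. Related work

The submodular approach to outbreak detection is due to Leskovec et al. [2]. Reverse sampling [3] and sketching [4] make objectives of this kind scalable. For influence maximization, Seddighin [5] and Zhang [6] recently reached $1-1/e-\varepsilon$ in near-linear time independent of $k$. These methods maximize a reward and give no ratio for the delay.

Heavey et al. [7] minimize delay directly in a related epidemic model. Their LP rounding loses a factor $O(\log n)$ in delay and $O(\log^2 n)$ in the number of sensors.

With deterministic delays, undirected DTM is a metric $k$-median problem. A recent preprint [8] gives ratio $1+2/e+\varepsilon$ for that problem in polynomial time, and Thorup [9] obtained a constant ratio on graphs in near-linear time. These results do not cover random delays, because an expected minimum is not a minimum of expectations. A cascade with $k$ equally slow links to $k$ sensors reaches some sensor about $k$ times sooner than it reaches a given one. We know of no earlier near-linear-time algorithm with a constant ratio for DTM.

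We borrow several ideas. Pricing the sensors and then combining two solutions follows Jain and Vazirani [10]. Our radii are a random version of those of Mettu and Plaxton [11], computed with exponential clocks in the spirit of [12]. Using a random client as a center follows Meyerson [13]. Our nets combine Luby-style sampling [14] with the two-pass argument of Chvátal and Lovász [15]. The submultiplicativity of passage times is well known; see Aldous [16].

### 1.2. Our contributions

All of the following concern undirected networks.

- We give a constant-factor approximation for DTM with exactly $k$ sensors, in near-linear time independent of $k$ (Theorem 1).
- We bound a capped detection time of any sensor set in terms of any competitor and of quantities that simulation can estimate (Theorem 2). This yields a near-linear-time algorithm for the priced problem that loses no factor on the number of sensors (Theorem 3).
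- We obtain ratio $1+\varepsilon$ with $O(k\log(1/\varepsilon))$ sensors (Theorem 4).

Section 2 states the problem and the main theorem, and Section 3 treats estimation. Section 4 proves the upper bound. Sections 5 and 6 give the algorithms. Section 7 contains three deferred proofs, and Section 8 concludes. Table 1 lists the main notation.

**Table 1.** Main notation.

| Variable | Description |
|---|---|
| $\pi$, $T$ | prior of the initiator; horizon |
| $J_t(u)$ | nodes infected by time $t$ from initiator $u$ |
| $\rho(u,A)$, $h(u,A)$ | capped time from $u$ to $A$; its mean |
| $p_A(u,a)$ | probability that $a$ is the node of $A$ nearest to $u$ |
| $f$ | price of a sensor |
| $\zeta(u)$, $r(u)$ | alarm time of $u$; its mean |

## 2. Problem formulation

### 2.1. Dynamic cascade model

Let $G=(V,E)$ be undirected, with $n\ge2$ nodes, $m$ edges and infection probabilities $ip(x,y)=ip(y,x)\in(0,1]$ on the edges. A cascade from $u$ starts with $J_0(u)=\{u\}$. In each step, every infected node $x$ infects each uninfected neighbor $y$ independently with probability $ip(x,y)$. Nodes never recover. For real $t$ put $J_t=J_{\lfloor t\rfloor}$. The horizon $T$ is a positive integer, and we impose it by setting $J_t(u)=V$ for $t\ge T$.

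A *snapshot* gives each edge an independent geometric length in $\{1,2,\dots\}$ with parameter $ip$. Let $\rho(u,v)$ be the minimum of $T$ and the shortest-path distance. Then $\rho$ is a random metric.

For each $u$, the process of balls $\{v:\rho(u,v)\le t\}$ has the law of $(J_t(u))_t$. Indeed, an edge is tried only from its first infected endpoint, and geometric lengths are memoryless (compare [1, Theorem 2]). We identify the two processes.

Write $\rho(u,A)=\min_{a\in A}\rho(u,a)$ and $h(u,A)=\mathbb E\rho(u,A)$. Both are $\infty$ for $A=\emptyset$. On single nodes, $h$ is a metric. Ties for a nearest node are broken by a fixed order, and $A-a$ means $A\setminus\{a\}$.

### 2.2. Detection time minimization problem

Given a prior $\pi$ on $V$ and $1\le k\le n$, define
$$D(S)=\sum_u\pi(u)h(u,S),\qquad \mathrm{OPT}=\min_{|S|=k}D(S).$$
Let $\pi_{\min}$ be the least positive value of $\pi$, and let $\nu=nT/\pi_{\min}$. "With high probability" means with failure probability at most $\nu^{-c}$, for any chosen constant $c$. Arithmetic operations and draws of uniform, geometric or exponential variables take unit time.

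**Theorem 1.** *There is a randomized algorithm that, on every undirected DSI instance, runs in time $O((m+n)\log^7\nu)$ and with high probability returns a set $S$ with*
$$|S|=k,\qquad D(S)\le C\cdot\mathrm{OPT},$$
*where $C$ is an absolute constant. One may take $C=2^{96}$.*

In terms of remaining time, $R(S)\ge R^*-(C-1)\mathrm{OPT}$, where $R^*=T-\mathrm{OPT}$. So the ratio for $R$ tends to $1$ as $\mathrm{OPT}/T\to0$. The better of $S$ and the greedy set satisfies both Theorem 1 and the guarantee of [1].

**Example 1.** Greedy selection has no finite ratio for $D$. Take a star with three leaves of prior $1/3$ each, with $ip\equiv1$, $T\ge2$ and $k=3$. Greedy picks the center first and ends with $D=1/3$, whereas $\mathrm{OPT}=0$.

**Remark.** Symmetry cannot be dropped. Use the Set Cover reduction of [1, Theorem 3]: each element points to the sets containing it with probability one, and $\pi$ is uniform on the elements. If $k$ sets cover all elements, then $\mathrm{OPT}\le1$. Otherwise $\mathrm{OPT}\ge T/n$, since a sensor on an element covers no more than a set containing that element. With $T=n^2$, every constant ratio is NP-hard on directed networks.

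## 3. Detection time estimation

### 3.1. Restarting a cascade

Fix a price $f>0$. Give each node $v$ an independent exponential clock $e_v$ of rate $\pi(v)/f$, with $e_v=\infty$ if $\pi(v)=0$. Define the *alarm time* and the *radius* of $u$ by
$$\zeta(u)=\min_v\big(\rho(u,v)+e_v\big),\qquad r(u)=\mathbb E\zeta(u).$$
Since $\mathbb E\min_v e_v=f$, we have $f\le r(u)\le f+T$.

**Proposition 1.** *Let $A,O\ne\emptyset$. Let $\tau$ be $\rho(u,A)$ or $\zeta(u)$. Let $\sigma$ be a nonnegative constant, or $c\rho(u,O)$ with $c\in\{1,2,3\}$. Then:*

- (a) $\mathbb P(\tau\le\sigma)\,\mathbb E\tau\le\mathbb E\sigma$.
- (b) $\mathbb P(\tau>s+t)\le\mathbb P(\tau>s)\mathbb P(\tau>t)$ *for $s,t\ge0$, and* $\operatorname{Var}\tau\le(\mathbb E\tau)^2$.
- (c) $h(u,B)\le h(u,A)+\max_{a\in A}h(a,B)$ *for every $B$.*
- (d) $1/h(u,A\cup B)\le1/h(u,A)+1/h(u,B)$ *for every $B$.*
- (e) $h(u,S)\sum_{a\in S}p_A(u,a)\le h(u,A)$ *for nonempty $S\subseteq A$.*

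**Proof.** See Section 7.1. ∎

### 3.2. Snapshot simulation

An *estimate* of a quantity $x$ is a number $\hat x\in[x,2x]$.

**Proposition 2.** *Given $A\ne\emptyset$ and $f$, the following can be computed with high probability in time $O((m+n)\log^2\nu)$:*

- *estimates of all $h(u,A)$ and $r(u)$, of $h(a,A-a)$ for all $a\in A$, and hence of $D(A)$;*
- *labels in $A$ for some of the nodes, such that $u$ has label $a$ if $p_A(u,a)\ge3/4$, and only if $p_A(u,a)\ge1/2$.*

**Proof.** In one snapshot, run Dijkstra's algorithm from $A$, keeping the two nearest distinct sources at each node, and cap the distances at $T$. This gives all $\rho(u,A)$, all nearest nodes and all $\rho(a,A-a)$. A run with initial values $e_v$, capped at $T+\min_v e_v$, gives all $\zeta(u)$.

By Proposition 1(b), the median of means over $O(\log\nu)$ snapshots has relative error at most $1/3$ with high probability. Multiply it by $3/2$. Give $u$ the label $a$ if $a$ is nearest in at least $5/8$ of the snapshots, and apply Hoeffding's inequality. ∎

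We call this computation a *query*. Our algorithm makes polylogarithmically many queries, each with fresh randomness. In the analysis we replace any wrong answer by a correct one, which with high probability changes nothing. So from now on all answers are correct.

## 4. An upper bound for the capped detection time

Define
$$\Phi(Y)=\sum_u\pi(u)\min\{h(u,Y),r(u)\}.$$
We compare $\Phi(Y)$ with $D(O)$ for an arbitrary nonempty set $O$.

### 4.1. Preparations

In a snapshot, assign each $y\in Y$ to its nearest node of $O$. Among the nodes assigned to $o$, call the one nearest to $o$ the *leader* of $o$. There are at most $|O|$ leaders.

**Proposition 3.** *A node $y\in Y$ fails to be a leader with probability at most $2h(y,O)/h(y,Y-y)$.*

**Proof.** If $y$ is assigned to $o$ and the leader of $o$ is $y'\neq y$, then $\rho(y,y')\le2\rho(y,O)$. Apply Proposition 1(a) with $\tau=\rho(y,Y-y)$ and $\sigma=2\rho(y,O)$. ∎

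### 4.2. The upper bound

**Theorem 2.** *On an undirected network, for every $Y$ and every nonempty $O$,*
$$\frac{\Phi(Y)}4+f|Y|\le2D(O)+f|O|+f\sum_{y\in Y}h(y,O)\left(\frac2{h(y,Y-y)}+\frac3{r(y)}\right).$$

**Proof.** Put $\psi(u)=\min\{\rho(u,Y),\zeta(u)\}$ and $a=\min\{h(u,Y),r(u)\}$. If $a>0$, Proposition 1(a) gives $\mathbb P(\psi(u)\le t)\le2t/a$. Integrating over $0\le t\le a/2$ gives $\mathbb E\psi(u)\ge a/4$. Hence $\Phi(Y)/4\le\sum_u\pi(u)\mathbb E\psi(u)$.

Now fix the snapshot and average over the clocks only. For $o\in O$, let $V_o$ be the set of nodes whose nearest node in $O$ is $o$. Put $d=\rho(y,o)=\rho(y,O)$ if $o$ has a leader $y$, and $d=\infty$ otherwise. A node $u\in V_o$ with $\rho(u,o)\ge d$ has $\psi(u)\le2\rho(u,o)$.

Let $U$ be the rest of $V_o$, and suppose $w=\pi(U)>0$. The minimum $\eta=\min_{v\in U}e_v$ is exponential with rate $w/f$. It is attained at a node $v^*$ distributed as $\pi$ conditioned on $U$. For $u\in U$, the triangle inequality gives
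$$\psi(u)\le\rho(u,o)+\rho(o,v^*)+\min\{d,\eta\}.$$
Since $w\,\mathbb E\min\{d,\eta\}=f\,\mathbb P(\eta\le d)$, we obtain
$$\sum_{u\in V_o}\pi(u)\mathbb E\psi(u)\le2\sum_{u\in V_o}\pi(u)\rho(u,o)+f\,\mathbb P(\eta\le d).$$
If $w=0$, the same holds without the last term.

If $o$ has no leader, bound the last term by $f$. If it has leader $y$, then $\eta\le d$ implies $\zeta(y)\le\rho(y,o)+\rho(o,v^*)+\eta\le3\rho(y,O)$. The number of nodes $o$ without a leader is $|O|-|Y|$ plus the number of non-leaders in $Y$. Summing over $o$ and averaging over snapshots,
$$\sum_u\pi(u)\mathbb E\psi(u)\le2D(O)+f(|O|-|Y|)+f\sum_{y\in Y}\Big[\mathbb P(y\text{ is not a leader})+\mathbb P\big(\zeta(y)\le3\rho(y,O)\big)\Big].$$
Propositions 3 and 1(a) finish the proof. ∎

## 5. Sensor selection at a fixed price

Theorem 2 suggests three requirements. Every node $u$ should reach the sensors in time $O(r(u))$, so that $D=O(\Phi)$. Each sensor $y$ should need time $\Omega(r(y))$ to reach the others. Finally, sensors should be drawn from $\pi$ where possible, so that the error sum is $O(D(O))$ on average.

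### 5.1. Preparations

**Proposition 4.** *Given $U\subseteq V$ and $\lambda>0$, with $O(\log^2\nu)$ queries one finds, with high probability, a set $N\subseteq U$ with*
$$h(z,N-z)\ge\lambda\quad(z\in N),\qquad h(u,N)\le4000\lambda\quad(u\in U).$$

**Proof.** See Section 7.2. ∎

We call $N$ a *$\lambda$-net* of $U$. Its first property is stronger than pairwise separation, since it concerns all the other net nodes together.

### 5.2. The algorithm

Set $\theta=2^{-16}$, $L=2^{31}$ and $K=128L=2^{38}$. The notations $N_{<\ell}$ and $N_{\le\ell}$ denote unions over scales.

**Algorithm 1.** Price$(f)$

1. Let the *scale* $\ell(u)$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $\hat r(u)$. Thus $r(u)\le\ell(u)<4r(u)$.
2. For the scales $\ell$ in increasing order, let $N_\ell$ be a $K\ell$-net of $\{u:\ell(u)=\ell,\ \hat h(u,N_{<\ell})\ge2K\ell\}$.
3. For $z\in N_\ell$, let the *cell* $\Gamma_z$ consist of all $u\in V$ that have label $z$ in a query on $N_\ell$ and satisfy $\hat h(u,N_\ell)\le2L\ell$. Call $z$ *solid* if $\pi(\Gamma_z)\ge f/(16\ell)$, and *diffuse* otherwise.
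4. For solid $z$, draw $\varphi(z)$ from $\pi$ conditioned on $\Gamma_z$. For diffuse $z$, put $\varphi(z)=z$.
5. Start with $Z=\emptyset$. For the scales $\ell$ in decreasing order, *keep* those $z\in N_\ell$ with $\hat h(z,Z)\ge K\ell$, and then add their images $\varphi(z)$ to $Z$.
6. Output $Z$.

Assume that all nets are correct. Step 2 and Proposition 1(d) give
$$h(u,N_{\le\ell(u)})\le4000K\ell(u)\qquad(u\in V),\tag{1}$$
$$h(z,N_{<\ell})\ge K\ell,\qquad h(z,N_{\le\ell}-z)\ge K\ell/2\qquad(z\in N_\ell).\tag{2}$$

**Proposition 5.** *Let $z\in N_\ell$ and $X_\ell=\{u:r(u)\le\theta\ell\}$.*

- (a) $\{u:h(u,z)\le L\ell\}\subseteq\Gamma_z\subseteq\{u:h(u,z)\le4L\ell\}$. *The cells of all scales are pairwise disjoint.*
- (b) $h(z,X_\ell)\ge K\ell/2$, *and* $r(\varphi(z))>\theta\ell$.
- (c) *If $z$ is kept, then* $h(z,Z-\varphi(z))\ge K\ell/5$ *and* $h(\varphi(z),Z-\varphi(z))\ge K\ell/6$.
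- (d) $h(u,Z)\le2^{52}r(u)$ *for every $u\in V$.*

**Proof.** (a) Suppose $h(u,z)\le L\ell$. By Markov's inequality and Proposition 1(a), each of the events $\rho(u,z)>8L\ell$ and $\rho(z,N_\ell-z)\le16L\ell$ has probability at most $1/8$. When neither occurs, $z$ is the unique node of $N_\ell$ nearest to $u$. So $u$ has label $z$, and $u\in\Gamma_z$.

Conversely, $u\in\Gamma_z$ implies $h(u,z)\le2h(u,N_\ell)\le4L\ell$ by Proposition 1(e). If $\Gamma_z$ met $\Gamma_{z'}$ for some $z'\in N_{\le\ell}-z$, then $h(z,z')\le8L\ell$, contradicting (2). In particular, $\varphi(z)\in\Gamma_z$ and $\varphi$ is injective.

(b) Every $u\in X_\ell$ has $\ell(u)<2^{-14}\ell$, so $h(u,N_{<\ell})\le K\ell/4$ by (1). Proposition 1(c) and (2) give $h(z,X_\ell)\ge3K\ell/4$. By (a), $\Gamma_z$ therefore misses $X_\ell$.

(c) Split $Z-\varphi(z)$ into the set $Z'$ of images from scales above $\ell$ and the rest $Z''$. Step 5 gives $h(z,Z')\ge K\ell/2$. By (a), (2) and Proposition 1(c),
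$$h(z,Z'')\ge K\ell/2-4L\ell\ge K\ell/3.$$
Proposition 1(d) gives the first bound. Subtracting $h(z,\varphi(z))\le K\ell/32$ gives the second.

(d) Every net node $z$, kept or not, has $h(z,Z)\le K\ell(z)$. By (1) and Proposition 1(c), $h(u,Z)\le4001K\ell(u)\le2^{52}r(u)$. ∎

### 5.3. Paying for the diffuse sensors

Let $Y\subseteq Z$ be the set of images of the kept solid nodes. The other sensors were not drawn from $\pi$, so their error terms in Theorem 2 are uncontrolled. We charge them to $\Phi(Y)$ instead.

**Proposition 6.** $\Phi(Y)\ge8f\,|Z\setminus Y|$.

**Proof.** Fix the outcome of the algorithm. All probabilities below refer to a fresh snapshot and fresh clocks. Let $z\in Z\setminus Y$ have scale $\ell$, and put $\mu=f/(16\ell)$, so that $\pi(\Gamma_z)<\mu$. We first show that
$$\mathbb P\big(\pi(J_{L\ell}(z))\ge2^{24}\mu\big)\ge3/4.\tag{3}$$

Let $W=J_{4\ell}(z)\setminus\Gamma_z$. Markov's inequality gives $\mathbb P(\zeta(z)\le4\ell)\ge3/4$. Given the snapshot, this event has probability at most $4\ell\,\pi(J_{4\ell}(z))/f$, which is below $1/2$ when $\pi(W)<\mu$. Hence $\mathbb P(\pi(W)\ge\mu)\ge1/2$.

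By Propositions 5(a) and 1(a), each node lies in $W$ with probability at most $4/L$. For any fixed $F$ with $\pi(F)<2^{24}\mu$, it follows that $\mathbb E\pi(W\cap F)\le\mu/32$. Therefore
$$\mathbb P\big(\pi(W\setminus F)\ge\mu/2\big)\ge1/2-1/16\ge1/4.$$

Restart the cascade from $z$ at times $0,4\ell,8\ell,\dots$, as in Section 7.1. This shows that $J_{L\ell}(z)$ contains $L/4=2^{29}$ independent copies of $W$. Until their union has mass $2^{24}\mu$, each new copy adds mass at least $\mu/2$ with conditional probability at least $1/4$. So the expected number of copies needed is at most $4\cdot2^{25}=2^{27}$, and Markov's inequality proves (3).

Next let $X=\{u:\min\{h(u,Y),r(u)\}\le\theta\ell\}$. Propositions 5(c) and 1(c) give
$$h\big(z,\{u:h(u,Y)\le\theta\ell\}\big)\ge K\ell/5-\theta\ell\ge K\ell/6.$$
With Propositions 5(b) and 1(d), this yields $h(z,X)\ge K\ell/8$.

Call $z$ *good* if the event in (3) holds, $\rho(z,X)>L\ell$, and $\rho(z,Z-z)>2L\ell$. By Proposition 1(a), $z$ is good with probability at least $3/4-8/128-10/128\ge1/2$.

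In each snapshot, the balls $J_{L\ell(z)}(z)$ of the good nodes are pairwise disjoint. Each such ball misses its set $X$, so its nodes contribute at least $2^{24}\mu\cdot\theta\ell=16f$ to the sum defining $\Phi(Y)$. Thus $\Phi(Y)$ is at least $16f$ times the number of good nodes. Take expectations. ∎

**Theorem 3.** *On an undirected network, for $f\ge\pi_{\min}/n$, one can compute a nonempty set $Z_f$ with $O(\log^4\nu)$ queries such that, for any fixed nonempty $O$, with high probability*
$$2^{-56}D(Z_f)+f|Z_f|\le2^{24}D(O)+f|O|.\tag{4}$$

**Proof.** Proposition 5(d) and $Y\subseteq Z$ give $D(Z)\le2^{52}\Phi(Y)$. With Proposition 6,
$$2^{-55}D(Z)+f|Z|\le\Phi(Y)/4+f|Y|.$$
By Theorem 2 and Proposition 5(b,c), the right side is at most $2D(O)+f|O|+\Xi$, where
$$\Xi=\sum_{z\text{ solid}}\frac{5f}{\theta\,\ell(z)}\,h(\varphi(z),O).$$
This sum runs over all solid nodes, kept or not. Condition on steps 1–3. The cells are disjoint, and solid cells have mass at least $f/(16\ell(z))$. Hence
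$$\mathbb E\,\Xi\le\frac{80}\theta\sum_{z\text{ solid}}\ \sum_{u\in\Gamma_z}\pi(u)h(u,O)\le\frac{80}\theta D(O).$$
Since $2+160/\theta\le2^{24}$, with probability at least $1/2$ we have $2^{-55}D(Z)+f|Z|\le2^{24}D(O)+f|O|$.

Run Algorithm 1 independently $O(\log\nu)$ times, and let $Z_f$ minimize $2^{-56}\hat D(Z)+f|Z|$. Then (4) holds with high probability. As $f\le r(u)\le f+T$, each run has $O(\log\nu)$ scales, and each scale needs $O(\log^2\nu)$ queries. ∎

## 6. Sensor selection under a budget

### 6.1. Exactly $k$ sensors

**Proposition 7.** *Let $1\le|B|\le k<|A|$, and put $j=|A|-k$ and $g=|A|-|B|$. With $O(\log\nu)$ queries one finds, with high probability, a set $S$ with $|S|\le k$ and*
$$D(S)\le208\,D(A)+2^{14}\,\frac jg\,D(B).$$

**Proof.** See Section 7.3. ∎

**Algorithm 2.** Budget$(k)$

1. If the support of $\pi$ has at most $k$ nodes, let $S$ be the support and go to step 4.
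2. For $i=0,1,\dots$, compute $Z_{f_i}$ with $f_i=2^i\pi_{\min}/n$. Stop at the first $i$ with $|Z_{f_i}|\le k$.
3. If $i=0$, let $S=Z_{f_0}$. Otherwise obtain $S$ from Proposition 7 with $A=Z_{f_{i-1}}$ and $B=Z_{f_i}$.
4. Add arbitrary nodes to $S$ until $|S|=k$, and output $S$.

**Proof of Theorem 1.** If step 1 applies, then $D(S)=0$. Otherwise $\mathrm{OPT}\ge\pi_{\min}$, because distinct nodes are at distance at least $1$.

Apply (4) with an optimal set $O$. Since $\mathrm{OPT}\le T$, it forces $|Z_f|\le k$ once $f>2^{24}T$. So only $O(\log\nu)$ prices matter, and with high probability (4) holds for all of them.

If $i=0$, then $f_0k\le\mathrm{OPT}$, and (4) gives $D(S)\le2^{81}\mathrm{OPT}$. Otherwise put $f=f_{i-1}$. Inequality (4) at the prices $f$ and $2f$ gives
$$D(A)\le2^{80}\mathrm{OPT},\qquad fj\le2^{24}\mathrm{OPT},\qquad D(B)\le2^{80}\mathrm{OPT}+2^{57}fg.$$
As $j\le g$, we get $(j/g)D(B)\le3\cdot2^{80}\mathrm{OPT}$. Proposition 7 now gives
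$$D(S)\le(208+3\cdot2^{14})\,2^{80}\,\mathrm{OPT}\le2^{96}\,\mathrm{OPT}.$$

There are $O(\log^5\nu)$ queries, and they dominate the running time. A run that exceeds this bound has already failed and can be stopped. ∎

### 6.2. Near-optimal detection with more sensors

Extra sensors remove the large constant. We run greedy selection from a constant-factor solution, as in Liberty and Sviridenko [17]. Sampling is kept cheap by Zhang's device of stopping each search at a few random nodes [6].

**Theorem 4.** *On every undirected DSI instance and for $0<\varepsilon\le1/2$, one can find $O(k\log(1/\varepsilon))$ sensors whose expected detection time is, with high probability, at most $(1+\varepsilon)\mathrm{OPT}$. Here $\mathrm{OPT}$ is the optimum for $k$ sensors. The expected running time is $(m+n)\,\varepsilon^{-2}\log^{O(1)}(\nu/\varepsilon)$.*

**Proof.** Take $A_0$ from Theorem 1. Put $x_u=\hat h(u,A_0)$ and $H=\sum_u\pi(u)x_u\le2C\cdot\mathrm{OPT}$. We may assume $H>0$. Draw $k$ nodes independently with probabilities proportional to $1+\deg v$, and add them to $A_0$ to form $A$. Set
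$$\eta=\varepsilon/(8C),\qquad\Lambda=2\lceil\log_2(1/\eta)\rceil,\qquad b=\lceil k\ln(\Lambda/\eta)\rceil.$$

A *trial* draws $u$ with probability $\pi(u)x_u/H$, then $t$ uniformly from $[0,\Lambda x_u]$, then the set $J_t(u)$. Let $F(S)$ be the probability that this set misses $A\cup S$. Then
$$\Lambda HF(S)=\sum_u\pi(u)\,\mathbb E\min\{\rho(u,A\cup S),\Lambda x_u\}.$$
Markov's inequality and Proposition 1(b) give $\mathbb E(\rho(u,A_0)-\Lambda x_u)_+\le2^{-\Lambda/2}x_u\le\eta x_u$. So
$$D(A\cup S)-\eta H\le\Lambda HF(S)\le D(A\cup S).$$

Take $O(b\Lambda^2\eta^{-2}\log\nu)$ trials. By Hoeffding's inequality and a union bound, with high probability the empirical frequency $\tilde F(S)$ is within $\eta/\Lambda$ of $F(S)$ for all $|S|\le b$.

Choose $S$ by $b$ steps of greedy maximum coverage on the trial sets that miss $A$. Let $O$ be an optimal set of $k$ sensors. Each step shrinks the excess of $\tilde F(S)$ over $\tilde F(O)$ by a factor $1-1/k$, so the final excess is at most $\eta/\Lambda$. Therefore
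$$D(A\cup S)\le D(O)+4\eta H\le(1+\varepsilon)\mathrm{OPT}.$$

It remains to bound the time. Discard a trial at once if $t\ge T$. Otherwise run Dijkstra's algorithm from $u$ up to distance $t$, drawing lengths as needed, and discard the trial as soon as a node of $A$ is extracted. The extraction order of the uninterrupted search is independent of the $k$ random nodes. Hence the sum of $1+\deg v$ over scanned nodes exceeds $y\le n+2m$ with probability at most $(1-y/(n+2m))^k$, and its mean is at most $(n+2m)/k$. Greedy coverage takes time near-linear in $n$ and the total size of the stored sets. Multiplying by the number of trials gives the bound. ∎

## 7. Some detailed proofs

### 7.1. Proof of Proposition 1

Generate the cascade from independent coins, one for each directed edge and each step. Give each node $v$ a Poisson process of alarms with rate $\pi(v)/f$. The waiting times from infection to the next alarm are distributed as the clocks $e_v$. So $\zeta(u)$ can be realized as the time of the first alarm at an infected node.

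Let $\sigma$ be a stopping time with finitely many values, as all those in the statement are. Let $a\in J_\sigma(u)$ be determined by the history up to $\sigma$. Start a new cascade $J'$ from $a$, using the coins of steps $\lfloor\sigma\rfloor+1,\lfloor\sigma\rfloor+2,\dots$ and the alarms after time $\sigma$. Given the history, this is a fresh cascade from $a$. By monotonicity, $J'_s\subseteq J_{\sigma+s}(u)$ for all $s\ge0$.

With $a=u$ we get $\tau\le\sigma+\mathbf 1[\tau>\sigma]\,\tau'$, where $\tau'$ is a copy of $\tau$ independent of the history. Taking expectations gives (a).

Taking $\sigma=s$ gives the first part of (b). Integrating it over $s,t\ge0$ gives $\mathbb E\tau^2/2\le(\mathbb E\tau)^2$, which is the variance bound.

For (c), restart at time $\sigma=\rho(u,A)$ from an infected node of $A$.

For (d), put $\sigma=\rho(u,A\cup B)$. One of the events $\rho(u,A)\le\sigma$ and $\rho(u,B)\le\sigma$ always occurs, and (a) bounds the probability of each.

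For (e), apply (a) with $\tau=\rho(u,S)$ and $\sigma=\rho(u,A)$. ∎

### 7.2. Proof of Proposition 4

Initially all nodes of $U$ are *active*, and $M=\emptyset$. There is one phase for each $p=2^{-i}$, with $i$ decreasing from $\lceil\log_2(4n)\rceil$ to $0$. A phase consists of $O(\log\nu)$ rounds of the following steps.

1. Form $P$ by sampling each active node independently with probability $p$.
2. Add to $M$ all $z\in P$ with $\hat h(z,P-z)\ge6\lambda$.
3. Deactivate all $u$ with $\hat h(u,M)\le3072\lambda$.

For active $u$, let $q_p(u)=\mathbb P(\rho(u,P-u)\le12\lambda)$, where the probability is over both $P$ and an independent snapshot. This quantity cannot increase as nodes are deactivated, and $q_{2p}\le2q_p$. We claim that with high probability every active node has $q_p\le1/4$ throughout phase $p$. In the first phase this holds because $np\le1/4$.

Assume the claim for phase $p$, and consider one round. Call $z$ *safe* if $z\in P$ and $h(z,P-z)\ge6\lambda$. Safe nodes enter $M$. If $z\in P$ is not safe, then given $P$, the event $\rho(z,P-z)\le12\lambda$ has probability at least $1/2$. So, given $z\in P$, the node $z$ is unsafe with probability at most $2q_p(z)\le1/2$. Each active node is therefore safe with probability at least $p/2$. Two given nodes are both safe with probability at most $p^2$.

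Let $u$ be active with $q_p(u)>1/8$. Fix the independent snapshot, and let $s$ be the number of other active nodes within distance $12\lambda$ of $u$. Choose $b=\min\{s,\lceil1/(2p)\rceil\}$ of them. By Bonferroni's inequality, one of these is safe with probability at least
$$\frac{bp}2-\binom b2p^2\ge\frac{bp}4\ge\frac18\min\{1,ps\}.$$
Averaged over the snapshot, this is at least $q_p(u)/8\ge1/64$.

Hence, with probability at least $1/128$ over $P$, the safe set is within distance $12\lambda$ of $u$ with probability at least $1/128$ over the snapshot. In that case Proposition 1(a) gives $h(u,M)\le1536\lambda$, and $u$ is deactivated.

After the phase, with high probability, all active nodes thus have $q_p\le1/8$. This proves the claim for the next phase. In phase $p=1$ the set $P$ is deterministic, so all active nodes are safe and enter $M$. At the end, $h(u,M)\le3072\lambda$ for all $u\in U$.

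Now start with $N=\emptyset$ and go through the rounds backwards. For each round, add to $N$ simultaneously those nodes $z$ that entered $M$ in that round and satisfy $\hat h(z,N)\ge6\lambda$.

Every $z\in M$ ends with $h(z,N)\le6\lambda$. So $h(u,N)\le3078\lambda$ for $u\in U$, by Proposition 1(c). For $z\in N$, split $N-z$ into the nodes of earlier rounds, of the same round and of later rounds. The mean time from $z$ to each part is at least $3\lambda$, by step 3, step 2 and the backward test respectively. Proposition 1(d) gives $h(z,N-z)\ge\lambda$. ∎

### 7.3. Proof of Proposition 7

If $g<4096j$ or $D(B)=0$, return $B$. Otherwise query $A$, and let $w_a$ be the prior mass of the nodes with label $a$. Such a node $u$ has $h(u,a)\le2h(u,A)$ by Proposition 1(e). Therefore
$$\sum_{a\in A}w_a\,h(a,B)\le2D(A)+D(B)=:\Delta.$$

**Cheap sensors.** Call $a$ *cheap* if $w_ah(a,A-a)\le4\Delta/g$. Apply Proposition 3 with $Y=A$ and $O=B$. Every snapshot has at least $g$ non-leaders. The expected number of non-leaders that are not cheap is at most
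$$\sum_a2w_ah(a,B)\cdot\frac g{4\Delta}\le\frac g2.$$
So at least $g/2$ sensors are cheap. Let $Q$ consist of the $\lceil g/2\rceil$ sensors with the smallest values of $w_a\hat h(a,A-a)$. Each $a\in Q$ then has $w_ah(a,A-a)\le8\Delta/g$.

**Removal.** Form $P$ by sampling each node of $Q$ independently with probability $\delta=32j/|Q|\le1/64$. Remove from $A$ those $a\in P$ with $\hat h(a,A\setminus P)\le4\hat h(a,A-a)$, and call the result $S$. In every outcome,
$$h(a,S)\le8h(a,A-a)\qquad(a\in A).\tag{5}$$

**Size.** By Proposition 1(e), a node $a\in P$ is removed whenever $\sum_{a'\in P-a}p_{A-a}(a,a')\le1/2$. Given $a\in P$, this fails with probability at most $2\delta$. So $\mathbb E|P\cap S|\le2\delta\cdot32j\le j$, and $\mathbb P(|P\cap S|\ge8j)\le1/8$. Chebyshev's inequality gives $\mathbb P(|P|<16j)\le1/8$. Thus $|S|\le k$ with probability at least $3/4$.

**Labeled nodes.** If $u$ has label $a$, then $h(u,S)\le2h(u,A)+h(a,S)$. By (5),
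$$\mathbb E\sum_aw_ah(a,S)\le32j\cdot8\cdot\frac{8\Delta}g=2048\,\frac jg\,\Delta.$$

**Unlabeled nodes.** Order $A$ as $a_1,a_2,\dots$ so that $p_i=p_A(u,a_i)$ is nonincreasing. Since $u$ has no label, $q=1-p_1>1/4$ and $p_2>0$. Proposition 1(e) gives $h(u,a_i)\le h(u,A)/p_2$ for $i=1,2$. By (5), in every outcome,
$$h(u,S)\le h(u,a_1)+8h(a_1,a_2)\le17\,h(u,A)/p_2.$$

The variable $\sum_{i\ge2}p_i\mathbf 1[a_i\in P]$ has mean at most $\delta q\le q/4$ and variance at most $\delta p_2q$. By Chebyshev's inequality it exceeds $q/2$ with probability at most $16\delta p_2/q\le p_2$. When it does not, $\sum_{a\in S}p_A(u,a)\ge1/8$, and so $h(u,S)\le8h(u,A)$. Hence $\mathbb Eh(u,S)\le25h(u,A)$.

**Conclusion.** Since $j/g\le1/4096$,
$$\mathbb ED(S)\le25D(A)+2048\frac jg\Delta\le26D(A)+2048\frac jgD(B).$$
With probability at least $1/2$, we have both $|S|\le k$ and $D(S)$ at most four times this bound. Repeat $O(\log\nu)$ times. Among the outcomes of size at most $k$, return the one with the least $\hat D$, which loses another factor of two. ∎

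## 8. Conclusions and further works

On undirected networks, the expected detection time can be approximated within a constant factor, with exactly $k$ sensors and in near-linear time. The result is theoretical. We have not optimized the constant or the logarithmic factors, and we report no experiments.

Two questions remain. The first is the best ratio achievable with exactly $k$ sensors. The second is whether one ordering of the nodes can have every prefix within a constant factor of the optimum for its size, as is possible with deterministic delays [11].
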